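# A nested splitting method for high-accuracy ℓ¹-TV image restoration below N^{3/2} operations

Claude

*Autonomous unpublished manuscript*

A deterministic algorithm is given for ℓ¹-TV restoration of an image with $N$ pixels under a blur of fixed support size, with isotropic or anisotropic total variation. For every $\delta>0$ it minimizes the functional to within $\varepsilon$ in $N^{\omega/2+1/4+\delta}$ real arithmetic operations and square roots, up to a factor polylogarithmic in $N$, $1/\varepsilon$ and the range of the data. Here $\omega$ is an exponent of matrix multiplication, and known values give $N^{1.436}$. The same bound holds for all linear programs with a two-dimensional dissection and a known bound on the solution, the constraints being met to within $\varepsilon$. The best previous exponent for this class was $3/2$. The method splits the image into nested blocks and smooths the constraints by one variable ellipsoid per block. The number of continuation steps then depends on the size of the interfaces rather than on the number of pixels.

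## 1. Introduction

Let $f\in\mathbb R^{n\times n}$ be a blurred image corrupted by impulsive noise, and put $N=n^2$. A standard way of restoring it is to solve

$$(\mathcal P)\qquad \min_u\ \big\{\mathcal J_\alpha(u):=\|Ku-f\|_{\ell^1}+\alpha\|\nabla u\|_{\ell^1}\big\},$$

where $K$ is the blur and $\alpha>0$. We ask how the cost of solving $(\mathcal P)$ accurately grows with the size of the image.

Clason, Jin and Kunisch [8] split the functional, decrease a relaxation parameter $\mu$ geometrically, and take a fixed number of gradient steps on the dual problem for each $\mu$. They report good scaling with the image size, but prove no bound on the work. The general guarantees for first-order methods are polynomial in $1/\varepsilon$ [7]. Exact graph cut methods [6] apply to anisotropic denoising, where $K=I$.

In the presence of blur, logarithmic dependence on $1/\varepsilon$ is obtained by interior point methods [13, 14]. Their analysis requires about $N^{1/2}$ Newton steps, and nested dissection [17] factors one Newton system in $O(N^{\omega/2})$ operations. Reusing factorizations between steps reduces the total [11, 15]. The best bound known to us is $\tilde O(N^{3/2}\log(1/\varepsilon))$, proved by Dong, Goranci, Li, Sachdeva and Ye [10] for linear programs with separators of size $O(\sqrt N)$. This exponent would not improve even if $\omega=2$. It is the cost of applying a dense $\sqrt N\times\sqrt N$ interface matrix to a vector in each of $N^{1/2}$ steps.

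We lower the number of steps in which the large interfaces take part to about $N^{1/4}$. For a blur of fixed support size that does not annihilate constants, Theorem 4.2 solves $(\mathcal P)$ to within $\varepsilon$ in

$$C\,N^{\omega/2+1/4+\delta}\,\log^{C}(NU/\varepsilon)\tag{1.1}$$

operations. Here $U$ bounds the range of the data, and $C$ depends on $\delta$, on the support size and on the multiplication algorithm. The nonsmooth problem thus costs about as much as $N^{1/4}$ linear systems. Theorem 4.1 gives the same bound for linear programs with a two-dimensional dissection. Since the logarithm in (1.1) is raised to a power, the improvement on [10] concerns the range $\log(U/\varepsilon)=N^{o(1)}$, which includes all polynomially small errors for polynomially bounded data.

The method keeps the pattern of [8]: a splitting, a continuation in $\mu$, and a fixed number of gradient steps per stage. The splitting is now spatial. Each block carries an ellipsoid in the space of its interface variables, and these ellipsoids determine how strongly each inequality is smoothed. The relaxed functional is jointly convex in the image and all ellipsoids. The main estimate, Proposition 2.3, shows that the curvature seen on the interface of a block changes slowly, however many inequalities inside it switch between active and inactive.

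Several ingredients have precedents. Ellipsoids and leverage scores were used to shorten central paths by Vaidya [18] and by Lee and Sidford [16]. The latter obtain $\tilde O(\sqrt{\text{rank}})$ steps, which gives no gain here because the rank is of order $N$. The homogeneity of our penalty was suggested by the perturbed leverage scores of [3]. Joint convexity in a mean and a triangular factor is familiar from Gaussian variational inference [5], and nested minimization of barriers from stochastic programming [19]. What is new is a smoothing whose stability survives the elimination of interior variables, so that it can be used on all levels of a dissection at once.

Section 2 introduces the relaxation and proves its stability. Section 3 gives the algorithm and its cost, with the error analysis deferred to Appendix A. Section 4 treats linear programs and $(\mathcal P)$.

### Notation

The discrete gradient $\nabla$ uses periodic forward differences. The term $\|\nabla u\|_{\ell^1}$ is the sum over all pixels of the Euclidean norm of $\nabla u$ in the isotropic case, and of its $\ell^1$ norm in the anisotropic case. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\|X\|_M^2=\operatorname{tr}(X^TMX)$. A matrix is split into its first column and the rest as $X=[x,X^\circ]$. The upper triangular part of a matrix is denoted by $\operatorname{triu}$.

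An *operation* is an exact addition, subtraction, multiplication, division, comparison or square root of real numbers. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. The value $\omega=2.3714$ is admissible [1]. Inversion, Cholesky factorization and QR factorization then also cost $O(k^\omega)$ [4, 9].

In Sections 2 and 3 and Appendix A, $C$ is an absolute constant that may change from line to line. The constants $C_1,\dots,C_4$ are absolute and are chosen sufficiently large, in this order. The constant $C_h$ depends on the height $h$ defined below and on the multiplication algorithm.

## 2. Problem relaxation

### 2.1. Inequality systems and dissections

We first consider the least squares solution of linear inequalities $a_i^Tx\ge\beta_i$, called *rows*:

$$\min_x\ \Big\{Q(x):=\frac12\sum_{i=1}^m(\beta_i-a_i^Tx)_+^2\Big\}.\tag{2.1}$$

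Let $A$ be the matrix with rows $a_i^T$. Every variable is assumed to occur in some row.

A *dissection* is a rooted tree together with a partition of the rows among its leaves. All leaves have depth $h\ge1$ and carry at most $m_0$ rows. Every node has at most $b$ children, where $b\ge2$. For each node $t$ we define three sets of variables, from the leaves upward.

- The *front* $F_t$ of a leaf consists of the variables occurring in its rows. For any other node, $F_t=\bigcup_c\partial c$, the union being over its children.
- The *boundary* $\partial t$ consists of the variables of $F_t$ that also occur in a row not below $t$.
- The variables *eliminated* at $t$ are $S_t=F_t\setminus\partial t$.

Every variable belongs to exactly one $S_t$, and the root has empty boundary. Let $d_\ell\ge1$ bound $|F_t|$ at depth $\ell$, and put

$$d=\max_\ell d_\ell,\qquad \nu=(h+1)d.$$

Until Section 4 we make the following assumption, which will be arranged there by adding rows.

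**(A)** For each leaf $t$, its vectors $a_i$ span $\mathbb R^{F_t}$ and can be grouped into pairs with $a_{i'}=-a_i$.

For a positive definite matrix $P$ indexed by $F_t=\partial t\cup S_t$, write

$$W(P)=-P_{SS}^{-1}P_{S\partial},\qquad \hat W(P)=\begin{pmatrix}I\\W(P)\end{pmatrix},\qquad H(P)=\hat W(P)^TP\,\hat W(P).$$

Thus $\hat W(P)y$ is the extension of $y\in\mathbb R^{\partial t}$ of least $P$-norm, and $H(P)$ is the Schur complement. The map $H$ is monotone and positively homogeneous.

### 2.2. The penalty function

Fix an integer $q\ge4$ and put $\sigma=2^{-q}$. With $w(z)=\big(1-\frac{z+1}{q-1}\big)_+$, define

$$\chi(z)=\begin{cases}\frac12z^2+\frac12-\frac1q,&z\le-1,\\[2pt] (1-\frac1q)\,w(z)^q,&z\ge-1.\end{cases}$$

For a residual $s\in\mathbb R$ and a vector $e$ of any length, let $\rho=(\sigma^2+|e|^2)^{1/2}$ and

$$\varphi(s,e)=\rho^2\chi(s/\rho)+\frac\sigma2\,(s^2+|e|^2).$$

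This is a one-sided quadratic penalty, smoothed over a width proportional to $\rho$. Its essential property is that one scalar weight describes both its gradient in $e$ and its whole Hessian.

**Lemma 2.1.** *The function $\varphi$ is of class $C^2$. The term $\rho^2\chi(s/\rho)$ is nondecreasing in $\rho$, and*

$$\tfrac12(-s)_+^2\le\rho^2\chi(s/\rho)\le\tfrac12(-s)_+^2+\rho^2.\tag{2.2}$$

*There are a $C^1$ function $\lambda(s,e)\in[\sigma,2]$ and a number $\kappa=Cq^3\ge8$ such that*

$$\nabla_e\varphi=\lambda e,\qquad \kappa^{-1}\lambda I\preceq\nabla^2\varphi\preceq\kappa\lambda I,\qquad |\nabla\lambda|\le\kappa\lambda/\rho.\tag{2.3}$$

*Moreover, $\lambda$ depends only on $s/\rho$.*

*Proof.* For $z\ge-1$ we have $\chi'=-w^{q-1}$ and $\chi''=w^{q-2}$, so $\chi\in C^2$. Put $z=s/\rho$. Then $\partial_\rho(\rho^2\chi)=\rho\lambda_0(z)$, where

$$\lambda_0=2\chi-z\chi'=\begin{cases}1-\frac2q,&z\le-1,\\[2pt](1-\frac2q)(2+z)w^{q-1},&z\ge-1.\end{cases}$$

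Hence $\nabla_e\varphi=\lambda e$ with $\lambda=\lambda_0+\sigma$. Since $w^{q-1}\le\exp(-z-1)$ for $z\ge-1$, we have $0\le\lambda_0\le1$. This gives the monotonicity in $\rho$, and letting $\rho\to0$ gives the lower bound in (2.2). The upper bound follows from the formula for $\chi$.

For $z\le-1$ and for $z\ge q-2$, the function $\varphi$ is quadratic, $\lambda$ is constant, and (2.3) is immediate. Let $-1\le z\le q-2$. Regard $\rho$ as the length of $\hat e=(\sigma,e)$, and split a variation of $\hat e$ into a radial part $\dot\rho$ and an orthogonal part $\dot e_\perp$. The second derivative of $\rho^2\chi(s/\rho)$ is

$$w^{q-2}\big(\dot s-(z+w)\dot\rho\big)^2+\big(1-\tfrac2q\big)w^q\dot\rho^2+\lambda_0|\dot e_\perp|^2 .$$

We have $|z+w|\le q$ and $\frac12w^q\le\lambda_0\le qw^{q-2}$. The eigenvalues of this form therefore lie between $w^q/(Cq^2)$ and $Cq^2w^{q-2}$.

Distinguishing $w\ge\frac12$ from $w\le\frac12$ shows that $w^{q-2}\le4(w^q+\sigma)$. Consequently

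$$\tfrac12(w^q+\sigma)\le\lambda\le5q(w^q+\sigma),$$

and the Hessian bounds follow. Finally, $\lambda_0'=-w^{q-2}(z+w)$ vanishes at both ends of the interval, so $\lambda\in C^1$. The last bound in (2.3) follows from $|\lambda_0'|\le8q\lambda$ and $|\nabla z|\le q/\rho$. ∎

### 2.3. The relaxed problem

The relaxation parameter $\mu$ will always lie between

$$\mu_{\min}=\sigma^2/\nu\qquad\text{and}\qquad\mu_{\max}=b^h(1+|\beta|^2).$$

The right-hand side $\beta$ is switched on by the factor $\tau(\mu)=(\mu_{\max}-\mu)/(\mu_{\max}-\mu_{\min})$. A node $t$ of depth $\ell$ receives the weight $\mu_t=b^{-\ell}\mu$. Summing level by level over $t$ and its descendants gives

$$\sum_{t'}\mu_{t'}|F_{t'}|\le\nu\mu_t.\tag{2.4}$$

We define two functions for each node. Their arguments are matrices $X=[x,X^\circ]$ with rows indexed by $F_t$ and $Y=[y,Y^\circ]$ with rows indexed by $\partial t$. The number of columns is arbitrary. The first column holds values of the variables, and the others describe an ellipsoid around these values. Let

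$$\Psi_t(X,\mu)=\begin{cases}\sum_{i\text{ in }t}\varphi\big(a_i^Tx-\tau(\mu)\beta_i,\ X^{\circ T}a_i\big)&\text{if $t$ is a leaf},\\[3pt] \sum_{c}\psi_c(X|_{\partial c},\mu)&\text{otherwise},\end{cases}$$

where $c$ runs over the children of $t$, and let

$$\psi_t(Y,\mu)=\min_{Z,E}\ \big\{\mathcal L_t(X,\mu):=\Psi_t(X,\mu)-\mu_t\log\det E\big\},\qquad X=\left[\begin{pmatrix}Y\\Z\end{pmatrix},\,E\right].\tag{2.5}$$

Here $Z=[z,Z^\circ]$ has rows indexed by $S_t$, and $E$ is an upper triangular $F_t\times F_t$ matrix with positive diagonal. So each node extends the columns that it inherits and appends columns of its own. The relaxed problem is (2.5) at the root, where $Y$ has one column and no rows.

Substituting these definitions into one another expresses $\Psi_t$ as a single minimum of

$$\Phi=\sum_{i\text{ below }t}\varphi(\xi_i)-\sum_{t'}\mu_{t'}\log\det E_{t'},\qquad \xi_i=(s_i,e_i).\tag{2.6}$$

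The minimum is over the matrices $Z_{t'},E_{t'}$ of the proper descendants $t'$ of $t$. The same holds for $\psi_t$, with $t$ included among the $t'$. The vector $\xi_i$ is obtained by applying $a_i^T$ to all columns that reach the leaf of row $i$, and subtracting $\tau\beta_i$ from the first entry.

By (A), the affine map from the free entries to $(\xi_i)$ is injective. Hence $\Phi$ is strongly convex and tends to infinity at the boundary of its domain. It has a unique minimizer, which by the implicit function theorem is a $C^1$ function of the prescribed entries and of $\mu$.

Let $\lambda_i=\lambda(\xi_i)$ be the weights at the minimizer that defines $\Psi_t(X,\mu)$. The *stiffness matrix* $M=M_t(X,\mu)$ is defined for $p\in\mathbb R^{F_t}$ by

$$p^TMp=\min_{\hat p}\sum_{i\text{ below }t}\lambda_i(a_i^T\hat p)^2.\tag{2.7}$$

Here $\hat p$ runs over the extensions of $p$ to the variables eliminated at proper descendants of $t$. We call the minimizing extension *harmonic*. It is linear in $p$, so $a_i^T\hat p=\bar a_i^Tp$ for certain $\bar a_i\in\mathbb R^{F_t}$. Thus $M=\sum_i\lambda_i\bar a_i\bar a_i^T$, and $M$ is positive definite by (A).

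We write $g_t=\nabla_x\Psi_t$, denote the minimizer in (2.5) by $X_t^*(Y,\mu)$, and put $H_t(Y,\mu)=H(M_t(X_t^*,\mu))$.

**Lemma 2.2.**

1. *The vector $e_i$ contains $X^{\circ T}\bar a_i$ as a subvector, and $\nabla_X\Psi_t=[g_t,\,M_tX^\circ]$.*
2. *If $t$ is not a leaf, then $M_t=\sum_cH_c$ and $g_t=\sum_c\nabla_y\psi_c$, the terms being padded with zeros.*
3. *The minimizer in (2.5) is characterized by*
$$g_t|_{S_t}=0,\qquad Z^\circ=W(M_t)Y^\circ,\qquad E^TM_tE=\mu_tI.$$
*At the minimizer, $\nabla_y\psi_t=g_t|_{\partial t}$.*
4. *The quantities $\Psi_t,g_t,M_t$ depend on $X^\circ$ only through $X^\circ X^{\circ T}$. Likewise $\psi_t$, $H_t$ and the optimal $z$ and $E$ depend on $Y^\circ$ only through $Y^\circ Y^{\circ T}$.*

*Proof.* Since $\nabla_e\varphi=\lambda e$, the stationarity conditions for the extension of a column of $X^\circ$ are the normal equations of (2.7). This extension is therefore harmonic, and the envelope theorem gives the gradient in 1. Part 2 holds because the minimizations separate over the children.

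In 3, the first two conditions express stationarity in $Z$. Stationarity in $E$ says that $M_tE$ is lower triangular with diagonal entries $\mu_t/E_{jj}$. Equivalently, $E^TM_tE$ is lower triangular with diagonal entries $\mu_t$. Being symmetric, it then equals $\mu_tI$. The formula for $\nabla_y\psi_t$ is again the envelope theorem.

For 4, note that $\varphi$ is invariant under orthogonal transformations of $e$, and that zero columns are extended by zero. ∎

### 2.4. Stability

Dots denote derivatives along a $C^1$ curve. For curves $(X,\mu)$ and $(Y,\mu)$, respectively, we define the speeds

$$v^2=\frac{\|\dot X\|_{M_t}^2}{\mu_t}+\nu\frac{\dot\mu^2}{\mu^2},\qquad v_t^2=\frac{\|\dot Y\|_{H_t}^2}{\mu_t}+\nu\frac{\dot\mu^2}{\mu^2}.\tag{2.8}$$

None of the constants in the following estimates depends on the number of rows below $t$.

**Proposition 2.3.** *Write $M=M_t(X,\mu)$.*

1. *For all $V$, we have $\kappa^{-1}\|V\|_M^2\le\nabla_X^2\Psi_t[V,V]\le\kappa\|V\|_M^2$.*
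2. *At any point of a curve $(X,\mu)$ where*
$$X^\circ X^{\circ T}\succeq\tfrac1{16}\mu_tM^{-1},\tag{2.9}$$
*we have $\pm\dot M\preceq C\kappa^2v\,M$.*
3. *Along a curve $(Y,\mu)$, the minimizer $X=X_t^*(Y,\mu)$ satisfies $\|\dot X\|_M\le C\kappa\sqrt{\mu_t}\,v_t$.*

*Proof.* Differentiate the stationarity conditions of (2.6) along the curve. The resulting equations say that the derivatives of the free entries minimize

$$\mathcal Q=\sum_i\nabla^2\varphi(\xi_i)[\dot\xi_i,\dot\xi_i]+\sum_{t'}\mu_{t'}\sum_j\Big(\frac{(\dot E_{t'})_{jj}}{(E_{t'})_{jj}}-\frac{\dot\mu}\mu\Big)^2,$$

given $\dot\mu$ and the derivatives of the prescribed entries. As a competitor we use the harmonic extension of each column of $\dot X$, with derivative zero for all columns appended further down.

If $\dot\mu=0$ and $\dot X=V$, then $\min\mathcal Q=\nabla_X^2\Psi_t[V,V]$. The competitor and (2.3) give the upper bound in 1. The lower bound follows from (2.3) and the minimality in (2.7).

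For general $\dot\mu$, the choice of $\mu_{\max}$ gives

$$\dot\tau^2\sum_i\lambda_i\beta_i^2\le\frac{8\dot\mu^2|\beta|^2}{\mu_{\max}^2}\le8\mu_t\frac{\dot\mu^2}{\mu^2}.\tag{2.10}$$

By (2.4), the competitor shows that $\min\mathcal Q\le C\kappa\mu_tv^2$. Therefore

$$\sum_i\lambda_i|\dot\xi_i|^2\le C\kappa^2\mu_tv^2.\tag{2.11}$$

Now assume (2.9), and let $p^TMp=1$. By Lemma 2.2(1), the smoothing width of row $i$ satisfies

$$\rho_i^2\ge|X^{\circ T}\bar a_i|^2\ge\tfrac1{16}\mu_t\,\bar a_i^TM^{-1}\bar a_i\ge\tfrac1{16}\mu_t(\bar a_i^Tp)^2 .$$

The envelope theorem applied to (2.7) gives $\dot M=\sum_i\dot\lambda_i\bar a_i\bar a_i^T$. Using (2.3) and the Cauchy–Schwarz inequality, we obtain

$$|p^T\dot Mp|\le\kappa\sum_i\lambda_i|\dot\xi_i|\frac{(\bar a_i^Tp)^2}{\rho_i}\le\frac{4\kappa}{\sqrt{\mu_t}}\sum_i\lambda_i|\dot\xi_i|\,|\bar a_i^Tp|\le\frac{4\kappa}{\sqrt{\mu_t}}\Big(\sum_i\lambda_i|\dot\xi_i|^2\Big)^{1/2}.$$

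With (2.11), this proves 2.

For 3, the entries of $Z$ and $E$ at $t$ are free as well. Take the harmonic extension of $\hat W(M)\dot Y$ as the competitor, with derivative zero for all appended columns. This gives (2.11) with $v_t$ in place of $v$. The true derivatives form one extension of $\dot X$, so (2.7) yields

$$\|\dot X\|_M^2\le\sum_i\lambda_i\,|\dot\xi_i+(\dot\tau\beta_i,0)|^2.$$

Now (2.10) and (2.11) prove 3. ∎

The columns appended at $t$ ensure (2.9) near every minimizer. To make this precise, put

$$R=\frac1{C_1\kappa^2},\qquad r=\frac R{C_2\kappa}.$$

Fix $(Y,\mu)$, and let $X^*$, $M^*$, $H^*$ be the corresponding minimizer, stiffness matrix and Schur complement. Let $\mathcal N$ be the convex set of pairs $(X,\mu')$, with $X$ of the size of $X^*$ and its last block $E$ upper triangular, such that

$$\|X-X^*\|_{M^*}\le R\sqrt{\mu_t},\qquad \sqrt\nu\,|\mu'-\mu|\le R\mu .$$

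**Lemma 2.4.**

1. *On $\mathcal N$, the diagonal of $E$ is positive, (2.9) holds, and $\frac12M^*\preceq M_t\preceq2M^*$. For all $V$ with upper triangular last block,*
$$(2\kappa)^{-1}\|V\|_{M^*}^2\le\nabla_X^2\mathcal L_t[V,V]\le3\kappa\|V\|_{M^*}^2 .$$
2. *Suppose that $\|Y'-Y\|_{H^*}^2/\mu_t+\nu(\mu'/\mu-1)^2\le4r^2$. Then along the segment from $(Y,\mu)$ to $(Y',\mu')$,*
$$\|X_t^*-X^*\|_{M^*}\le\tfrac1{20}R\sqrt{\mu_t},\qquad \tfrac12H^*\preceq H_t\preceq2H^*.$$

*Proof.* Let $M^*=T^TT$ be the Cholesky factorization, with $T$ upper triangular. Lemma 2.2(3) gives $TE^*=\sqrt{\mu_t}I$. On $\mathcal N$, the matrix $TE$ is thus within $\frac12\sqrt{\mu_t}$ of $\sqrt{\mu_t}I$ in Frobenius norm. It follows that

$$(TE)_{jj}\ge\tfrac12\sqrt{\mu_t},\qquad X^\circ X^{\circ T}\succeq EE^T\succeq\tfrac14\mu_t(M^*)^{-1}.$$

Follow the segment from $(X^*,\mu)$ to a point of $\mathcal N$ in unit time. As long as $\frac12M^*\preceq M_t\preceq2M^*$, condition (2.9) holds and $v\le CR$. By Proposition 2.3(2), $M_t$ then stays within a factor $\exp(C\kappa^2R)<2$ of $M^*$. By continuity this holds on the whole segment.

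If $V_E$ is the last block of $V$, the logarithmic term contributes

$$\mu_t'\sum_j\frac{(TV_E)_{jj}^2}{(TE)_{jj}^2}\in\big[0,\ 8\|V\|_{M^*}^2\big]$$

to the Hessian. Together with Proposition 2.3(1), this proves 1.

For 2, as long as the minimizer stays in $\mathcal N$, part 1 shows that $H_t$ is within a factor $2$ of $H^*$, so $v_t\le Cr$. By Proposition 2.3(3), the minimizer has then moved by at most $C\kappa r\sqrt{\mu_t}\le R\sqrt{\mu_t}/20$. Hence it never leaves $\mathcal N$. ∎

## 3. Computation of minimizers

Each node stores a triple $(z,W,E)$, which assigns to boundary data $Y$ the matrix

$$X(Y)=\left[\begin{pmatrix}y&Y^\circ\\z&WY^\circ\end{pmatrix},\,E\right].$$

It also stores approximations $\tilde g$ and $\tilde M$ of $g_t$ and $M_t$. When its boundary data change, the node follows the segment from the old to the new data by a predictor-corrector method. Each gradient evaluation asks its children to do the same.

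The tolerances and the number of gradient iterations are

$$\Gamma_\ell=(C_3b)^\ell d,\qquad\Gamma=\Gamma_{h+1},\qquad \eta_\ell=\frac{r^2}{\Gamma\,(C_4\kappa^3\Gamma)^{\ell}},\qquad J=\big\lceil24\kappa^2\log(1/\eta_{h+1})\big\rceil .$$

---

**Algorithm 1.** $\mathrm{Follow}(t;\,Y_0,\mu_0;\,Y_1,\mu_1)$

1. By a QR factorization, replace $B=\binom{Y_0^\circ}{Y_1^\circ}$ with a matrix that has at most $2|\partial t|$ columns and the same product $BB^T$. Let $(Y(\theta),\mu(\theta))$, $0\le\theta\le1$, be the segment from $(Y_0,\mu_0)$ to $(Y_1,\mu_1)$. Set $\theta=0$.

2. Set $P=\tilde M$, compute its Cholesky factorization $P=T^TT$, and set $(X_{\rm old},\mu_{\rm old})=(X(Y(\theta)),\mu(\theta))$.

3. Set $\theta'=\min\{1,\theta+r/\tilde v\}$, with $r/0=\infty$, where
$$\tilde v^2=\frac{\|Y_1-Y_0\|^2_{H(P)}}{\mu_t(\theta)}+\nu\frac{(\mu_1-\mu_0)^2}{\mu(\theta)^2}.$$

4. *Predictor.* Set $W\leftarrow W(P)$, then $z\leftarrow z+W(y(\theta')-y(\theta))$, then $\theta\leftarrow\theta'$.

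5. *Corrector.* For $j=0,\dots,J$, with $X=X(Y(\theta))$ and $\mu=\mu(\theta)$, do the following.

   (a) If $t$ is a leaf, compute $\tilde g=g_t(X,\mu)$ and $\tilde M=M_t(X,\mu)$ directly. Otherwise call $\mathrm{Follow}(c;\,X_{\rm old}|_{\partial c},\mu_{\rm old};\,X|_{\partial c},\mu)$ for each child $c$, and set
   $$\tilde g=\sum_c\hat W(\tilde M_c)^T\tilde g_c,\qquad\tilde M=\sum_cH(\tilde M_c).$$

   (b) Set $(X_{\rm old},\mu_{\rm old})=(X,\mu)$. If $j<J$, update
   $$\begin{aligned}z&\leftarrow z-\tfrac1{6\kappa}P_{SS}^{-1}\tilde g_S,\\ W&\leftarrow W-\tfrac1{6\kappa}P_{SS}^{-1}(\tilde M_{S\partial}+\tilde M_{SS}W),\\ E&\leftarrow E-\tfrac1{6\kappa}T^{-1}\operatorname{triu}\!\big(T^{-T}(\tilde ME-\mu_t\operatorname{diag}(E)^{-1})\big).\end{aligned}$$

6. If $\theta<1$, return to 2.

---

One pass through lines 2 to 5 is called a *step*. A node $t$ of depth $\ell$ is *settled at* $(Y,\mu)$ if each child $c$ is settled at $(X(Y)|_{\partial c},\mu)$ and

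$$\begin{gathered}\|X(Y)-X^*\|_{M^*}\le\eta_\ell\sqrt{\mu_t},\qquad\|\tilde g-g^*\|_{(M^*)^{-1}}\le\eta_\ell\sqrt{\mu_t},\\ (1-\eta_\ell)M^*\preceq\tilde M\preceq(1+\eta_\ell)M^*.\end{gathered}\tag{3.1}$$

The stars refer to the exact minimizer for $(Y,\mu)$. By Lemma 2.2, being settled depends on $Y^\circ$ only through $Y^\circ Y^{\circ T}$.

The following result is proved in Appendix A.

**Proposition 3.1.** *Let a node $t$ of depth $\ell$ be settled at $(Y_0,\mu_0)$. Suppose that*

$$\|Y^\circ\|_{H_t}^2\le\Gamma_\ell\,\mu_t\tag{3.2}$$

*along the segment to $(Y_1,\mu_1)$. Then Algorithm 1 terminates with $t$ settled at $(Y_1,\mu_1)$. It takes at most $1+2r^{-1}\int_0^1v_t\,d\theta$ steps at $t$. Each of these causes at most $Cb\kappa J$ steps at all children of $t$ together.*

A single child may need many steps. The last assertion says that, averaged over $b$ children, only a logarithmic factor is lost per level.

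**Theorem 3.2.** *Assume (A), and put $L=q+\log(bd(2+|\beta|))$. One can compute $\tilde x$ such that*

$$Q(\tilde x)\le Q(x)+2^{-q}\big(|Ax-\beta|^2+m+6\big)\qquad\text{for all }x,\tag{3.3}$$

*using at most*

$$L^{C_h}\,(b+m_0)\,\sqrt d\,\sum_{\ell=0}^hb^\ell d_\ell^{\,\omega}\tag{3.4}$$

*operations.*

*Proof.* **Initialization.** At $\mu=\mu_{\max}$ we have $\tau=0$. If all first columns are zero, then all $s_i$ vanish, and all weights equal the constant $\lambda(0,0)$. With these weights, compute the matrices $M_t=T_t^TT_t$ from the leaves upward. At each node store

$$z=0,\qquad W=W(M_t),\qquad E=\sqrt{\mu_t}\,T_t^{-1},\qquad\tilde g=0,\qquad\tilde M=M_t.$$

The contributions of paired rows to $g_t$ cancel. By Lemma 2.2(3) and induction from the leaves, every node holds its exact minimizer. In particular, the root is settled.

**Cost.** Call Algorithm 1 at the root, from $\mu_{\max}$ to $\mu_{\min}$. Condition (3.2) is trivial there, and

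$$\int_0^1v_t\,d\theta=\sqrt\nu\,\log(\mu_{\max}/\mu_{\min}).$$

The numbers $\kappa$, $1/r$, $J$ and $\log(\mu_{\max}/\mu_{\min})$ are all at most $L^{C_h}$. By Proposition 3.1, the total number of steps at depth $\ell$ is at most $L^{C_h}b^\ell\sqrt d$.

Because of line 1, the matrix $X$ at such a node has at most $3d_\ell+1$ columns. A step therefore costs $O(J(b+m_0)d_\ell^\omega)$ operations. This includes line 1 of the calls that it makes, but not the steps of those calls. Summation gives (3.4), which also covers the initialization.

**Accuracy.** At termination, $\mu=\mu_{\min}$ and $\tau=1$. Let $\tilde x|_{S_t}$ be the vector $z$ stored at $t$. For the analysis, form $X_t=X(Y_t)$ and $Y_c=X_t|_{\partial c}$ from the root downward. This defines a point in the domain of the full functional $\Phi$ of (2.6), and each node is settled at $(Y_t,\mu)$. Telescoping, Lemma 2.4(1) and (3.1) give

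$$\Phi-\min\Phi=\sum_t\big(\mathcal L_t(X_t,\mu)-\psi_t(Y_t,\mu)\big)\le\sum_t\mu_t\le\nu\mu=\sigma^2 .$$

We compare this point with two others. First halve all columns except the first. By Lemma 2.1, the penalties decrease by at least $\frac38\sigma\sum_i|e_i|^2$. By (2.4), the logarithmic terms increase by at most $\sigma^2\log2$. Hence $\sum_i|e_i|^2\le5\sigma$.

Next keep the original remaining columns and replace $\tilde x$ by any $x$. Then (2.2) gives

$$Q(\tilde x)\le Q(x)+\tfrac\sigma2|Ax-\beta|^2+\sum_i\rho_i^2+\sigma^2.$$

Since $\sum_i\rho_i^2\le m\sigma^2+5\sigma$, this proves (3.3). ∎

## 4. Applications

### 4.1. Linear programs

We allow an additional least squares term and consider

$$\min_x\ \big\{\mathcal J(x):=c^Tx+\tfrac12|A'x-\beta'|^2\big\}\qquad\text{subject to}\qquad Ax\ge\beta.\tag{4.1}$$

As before, every variable is assumed to occur in some row. A dissection of the rows of $A$ and $A'$ is called *two-dimensional*, of size $N\ge2$ and with constant $D\ge2$, if

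$$b\le DN^{1/h},\qquad m_0\le D,\qquad d_\ell\le DN^{(h-\ell+1)/(2h)}\quad(0\le\ell\le h).\tag{4.2}$$

These are the sizes obtained by cutting a square of area $N$ into equal smaller squares $h$ times.

**Theorem 4.1.** *Let a two-dimensional dissection of (4.1) be given. Let $U\ge2$ bound the absolute values of all coefficients, and suppose that some feasible point satisfies $\|x\|_{\ell^\infty}\le U$. For $\varepsilon\in(0,1)$, one can compute $\tilde x$ such that*

$$A\tilde x\ge\beta-\varepsilon\mathbf 1,\qquad\mathcal J(\tilde x)\le\min\{\mathcal J(x):Ax\ge\beta,\ \|x\|_{\ell^\infty}\le U\}+\varepsilon,$$

*using at most $N^{\omega/2+1/4+3/h}\,\big(D\log(NU/\varepsilon)\big)^{C_h}$ operations.*

*Proof.* For $\gamma\in(0,1)$, form a system (2.1) from four groups of rows:

1. each row $a_i^Tx\ge\beta_i$, together with $-a_i^Tx\ge-U\|a_i\|_{\ell^1}$ in the same leaf;
2. in each leaf $t$, the rows $\pm x_j\ge-U$ for all $j\in F_t$;
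3. in place of each row of $A'$, the pair $\pm\sqrt\gamma\,(A'x-\beta')_i\ge0$;
4. for each variable, the pair $\pm(\gamma x_j+c_j)\ge0$, placed in one leaf whose front contains $j$.

Assumption (A) holds and the fronts are unchanged. Each leaf now has at most $2m_0+4d_h$ rows. If $\Delta(x)$ is the Euclidean norm of the violations in the first two groups, then

$$Q(x)=\tfrac12\Delta(x)^2+\gamma\mathcal J(x)+\tfrac12\gamma^2|x|^2+\tfrac12|c|^2 .$$

Let $\bar x$ attain the minimum in the statement, so that $\Delta(\bar x)=0$. Choose $\Pi=(DNU)^{C_h}$ larger than $|\bar x|^2+1$, $|\mathcal J(\bar x)|$ and $U\|c\|_{\ell^1}$. Set $\gamma=\varepsilon^2/(8\Pi)$. For a suitable $q\le C_h\log(DNU/\varepsilon)$, the error term in (3.3) at $\bar x$ is at most $\gamma^2$. With $\Delta=\Delta(\tilde x)$, we obtain

$$\tfrac12\Delta^2+\gamma\mathcal J(\tilde x)\le\gamma\mathcal J(\bar x)+\gamma^2\Pi .$$

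In particular, $\mathcal J(\tilde x)\le\mathcal J(\bar x)+\varepsilon$.

The second group of rows gives $\|\tilde x\|_{\ell^\infty}\le U+\Delta$, and hence $\mathcal J(\tilde x)\ge-\Pi(1+\Delta)$. It follows that $\Delta^2\le\varepsilon^2(3+\Delta)/4$. This forces $\Delta\le1$ and then $\Delta\le\varepsilon$.

It remains to insert (4.2) into (3.4). Since $2<\omega\le3$, the exponent of $N$ in the term for depth $\ell$ is at most

$$\frac1h+\frac{h+1}{4h}+\frac\ell h+\frac{\omega(h-\ell+1)}{2h}\le\frac\omega2+\frac14+\frac3h.\qquad∎$$

### 4.2. Image restoration

We say that $K$ has *radius* $r_K\ge1$ if each entry of $Ku$ depends only on the pixels within periodic distance $r_K$ of it. The blur may vary in space and need not be invertible.

**Theorem 4.2.** *Fix $\delta>0$ and $r_K$. Let $K$ have radius $r_K$ and satisfy $K\mathbf 1\ne0$. Let $U\ge2$ bound $\alpha$, $1/\alpha$, $1/\|K\mathbf 1\|_{\ell^\infty}$, and the absolute values of the entries of $K$ and $f$. For isotropic or anisotropic total variation and any $\varepsilon\in(0,1)$, a deterministic algorithm computes $\tilde u$ with*

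$$\mathcal J_\alpha(\tilde u)\le\min\mathcal J_\alpha+\varepsilon$$

*in at most $C\,N^{\omega/2+1/4+\delta}\log^C(NU/\varepsilon)$ operations. The constant $C$ depends only on $\delta$, $r_K$ and the multiplication algorithm. In particular, the exponent of $N$ can be taken to be $1.436$.*

*Proof.* **A bound on minimizers.** If $\mathcal J_\alpha(u)\le\mathcal J_\alpha(0)\le NU$, then

$$\max u-\min u\le2NU^2,\qquad\|Ku\|_{\ell^\infty}\le2NU.$$

Write $u=(\min u)\mathbf 1+u'$ and apply $K$. This bounds $|\min u|$ by a fixed power of $NU$. Hence a minimizer $u^*$ exists, and $\|u^*\|_{\ell^\infty}\le(NU)^C$.

**The linear program.** For each pixel $\mathrm p$, introduce a variable with cost $1$ that is bounded below by $\pm(Ku-f)(\mathrm p)$. In the anisotropic case, treat the two components $(p_1,p_2)=\nabla u(\mathrm p)$ in the same way, with cost $\alpha$.

In the isotropic case we use the construction of Ben-Tal and Nemirovski [2]. Let $k\ge1$ and $\vartheta_j=\pi/2^{j+1}$. Each pixel receives variables $y_j,z_j$ for $0\le j\le k$, the cost $\alpha y_k$, and the constraints

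$$\begin{gathered}y_0\ge|p_1|,\qquad z_0\ge|p_2|,\qquad y_k\ge0,\qquad z_k\le y_k\tan\vartheta_k,\\ y_j=y_{j-1}\cos\vartheta_j+z_{j-1}\sin\vartheta_j,\qquad z_j\ge|z_{j-1}\cos\vartheta_j-y_{j-1}\sin\vartheta_j|\quad(1\le j\le k).\end{gathered}$$

The coefficients are obtained from half-angle formulas.

If $y_0$ and all $z_j$ equal their lower bounds, then $(y_j,z_j)$ has length $|(p_1,p_2)|$ and polar angle in $[0,\vartheta_j]$. Thus $u^*$ extends to a feasible point that is bounded by $(NU)^C$ and has cost at most $\mathcal J_\alpha(u^*)$.

Conversely, suppose that all rows are violated by at most $\varepsilon'$. Then each stage decreases the length of the pair by at most $2\varepsilon'$. Since $\tan\vartheta_k\le2^{1-k}$, this gives

$$|(p_1,p_2)|\le(1+2^{1-k})\,y_k+Ck\varepsilon'.$$

So in both cases, Theorem 4.1 with accuracy $\varepsilon'$ yields an image with

$$\mathcal J_\alpha(\tilde u)\le(1+2^{1-k})\big(\mathcal J_\alpha(u^*)+\varepsilon'\big)+CNUk\varepsilon'.$$

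It suffices to take $k$ and $\log(1/\varepsilon')$ of order $\log(NU/\varepsilon)$.

**The dissection.** Let $h=\lceil3/\delta\rceil$ and $n_0=\lceil n^{1/h}\rceil$. Cut the image recursively into at most $b=n_0^2$ rectangles, so that those at depth $\ell$ have sides at most $n_0^{h-\ell}$. The leaves are single pixels. Each carries its own $O(k)$ rows, which involve $O(r_K^2+k)$ variables.

Every auxiliary variable occurs in just one leaf. A pixel variable can belong to $\partial t$ only if it lies within periodic distance $r_K$ of the border of the rectangle $t$. Thus $|\partial t|\le Cr_K^2n_0^{h-\ell}$ at depth $\ell$, and

$$d_\ell\le Cr_K^2\,n_0^{h-\ell+1}\qquad(\ell<h).$$

Hence (4.2) holds with $D=C\log(NU/\varepsilon)$, and Theorem 4.1 gives the operation count. The last assertion follows from $2.3714/2+1/4<1.436$. ∎

**Remark 4.3.** The theorem also holds with the data term $\frac12\|Ku-f\|_{\ell^2}^2$. One takes $K$ and $f$ as the least squares term in (4.1). The bound on minimizers changes only by a fixed power of $NU$, and the rest of the proof is the same.

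## 5. Conclusion

For a blur of fixed support size, ℓ¹-TV restoration can be carried out to high accuracy at the cost of about $N^{1/4}$ nested dissection factorizations. With fast matrix multiplication this gives the exponent $1.436$, and it would give $5/4+\delta$ if matrices could be multiplied in essentially quadratic time. The same holds for linear programs with a two-dimensional dissection.

The result is asymptotic and assumes exact arithmetic. The power of the logarithm grows as $\delta$ decreases, and no claim is made about speed at practical image sizes. It remains open whether the remaining factor $N^{1/4}$ can be removed, so that $(\mathcal P)$ would cost about as much as a single linear system.

## A. Proof of Proposition 3.1

We argue by induction from the leaves. Line 1 changes neither $y$, nor $Y^\circ Y^{\circ T}$, nor the speed $v_t$ along the segment, so it preserves the hypotheses.

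Consider one step, from $(Y,\mu)$ to $(Y',\mu')$, and assume that $t$ is settled at $(Y,\mu)$. Let $X^*,M^*,H^*$ and $\mathcal N$ belong to $(Y,\mu)$. Put $X'=X_t^*(Y',\mu')$ and $\eta=\eta_\ell$.

**Step length.** By (3.1), $P$ lies between $(1\pm\eta)M^*$, and so $H(P)$ lies between $(1\pm\eta)H^*$. Line 3 ensures that

$$\|Y'-Y\|_{H(P)}^2/\mu_t+\nu(\mu'/\mu-1)^2\le r^2.\tag{A.1}$$

Lemma 2.4(2) therefore applies. It gives

$$\|X'-X^*\|_{M^*}\le\tfrac1{20}R\sqrt{\mu_t},\tag{A.2}$$

and it shows that $v_t\ge\tilde v/2$ throughout the step. Every step except the last thus contributes at least $r/2$ to $\int v_t\,d\theta$. This proves the bound on the number of steps, once we show that the step terminates with $t$ settled at $(Y',\mu')$.

**The predictor.** Write $\hat W=\hat W(P)$ and $\hat W^*=\hat W(M^*)$. The matrix $(\hat W-\hat W^*)Y^\circ$ vanishes on $\partial t$, so it is $M^*$-orthogonal to $\hat W^*Y^\circ$. By (3.2),

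$$\begin{aligned}\|(\hat W-\hat W^*)Y^\circ\|_{M^*}^2&=\|\hat WY^\circ\|_{M^*}^2-\|Y^\circ\|_{H^*}^2\\&\le\Big(\frac{1+\eta}{1-\eta}-1\Big)\|Y^\circ\|_{H^*}^2\le4\eta\Gamma_\ell\mu_t\le4r^2\mu_t .\end{aligned}$$

Let $x$ be the first column of $X(Y)$ before line 4, and let $X^{(0)}$ be the matrix $X(Y')$ after it. Then

$$X^{(0)}-X^*=[x-x^*,\,0,\,E-E^*]+[\hat W(Y'-Y),\,0]+[0,\,(\hat W-\hat W^*)Y^\circ,\,0].$$

By (3.1), (A.1) and the preceding estimate, the $M^*$-norm of this matrix is at most $5r\sqrt{\mu_t}\le R\sqrt{\mu_t}/20$. Together with (A.2), this gives

$$\|X^{(0)}-X'\|_P\le\tfrac15R\sqrt{\mu_t}.\tag{A.3}$$

Both $(X^{(0)},\mu')$ and the pair $(X_{\rm old},\mu_{\rm old})$ of line 2 lie in $\mathcal N$.

**One evaluation.** Suppose that $(X_{\rm old},\mu_{\rm old})$ and $(X,\mu')$ lie in $\mathcal N$, and that the children are settled at the restrictions of the former. The segment between the two points lies in $\mathcal N$. By Lemma 2.2(3) and (3.2),

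$$\|X^{*\circ}\|_{M^*}^2=\|Y^\circ\|_{H^*}^2+\mu_t|F_t|\le2\Gamma_\ell\mu_t .$$

Lemmas 2.2(2) and 2.4(1) now give, along the segment,

$$\sum_c\|X^\circ|_{\partial c}\|_{H_c}^2=\|X^\circ\|_{M_t}^2\le C\Gamma_\ell\mu_t.\tag{A.4}$$

The weight of a child is $1/b$ times that of $t$. So (3.2) holds for every child if $C_3$ is large enough, and the induction hypothesis applies to the calls in line 5(a).

The children follow the restrictions of this one segment. Their speeds therefore satisfy

$$\sum_cv_c^2\le b\,v^2\le CbR^2,$$

where $v$ is the speed (2.8) of the segment. By the Cauchy–Schwarz inequality, $\sum_cv_c\le CbR$. Together the children take at most

$$b+CbR/r\le Cb\kappa\tag{A.5}$$

steps, and they end settled at the restrictions of $(X,\mu')$.

We next estimate the error in what they deliver. The matrix $H(\tilde M_c)$ lies between $(1\pm\eta_{\ell+1})H_c$. Since $g_c^*$ vanishes on $S_c$, we have $\hat W(\tilde M_c)^Tg_c^*=\nabla_y\psi_c$. Moreover, $\hat W(\tilde M_c)$ is an isometry from the $H(\tilde M_c)$-norm to the $\tilde M_c$-norm. Hence

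$$\|\hat W(\tilde M_c)^T\tilde g_c-\nabla_y\psi_c\|_{H_c^{-1}}\le2\eta_{\ell+1}\sqrt{\mu_c'}.$$

Write $M=M_t(X,\mu')$ and $g=g_t(X,\mu')$. Summing over the children and using the Cauchy–Schwarz inequality gives

$$(1-\eta_{\ell+1})M\preceq\tilde M\preceq(1+\eta_{\ell+1})M,\qquad\|\tilde g-g\|_{M^{-1}}\le2\eta_{\ell+1}\sqrt{\mu_t'}.\tag{A.6}$$

With (A.4), we conclude that

$$\big\|[\tilde g,\tilde MX^\circ]-\nabla_X\Psi_t(X,\mu')\big\|_{P^{-1}}\le C\eta_{\ell+1}\sqrt{\Gamma\mu_t}.\tag{A.7}$$

At a leaf the evaluation is exact, so (A.6) and (A.7) hold there too.

**The corrector.** Consider the affine space of matrices of the form (2.5) with boundary data $Y'$, equipped with the inner product of $\|\cdot\|_P$. Line 5(b) is a gradient step of length $1/(6\kappa)$ for $\mathcal L_t(\cdot,\m')$ in this space, with $\nabla_X\Psi_t$ replaced by $[\tilde g,\tilde MX^\circ]$. For the last block, this uses the fact that multiplication by $T$ maps the upper triangular matrices onto themselves.

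By Lemma 2.4(1), the Hessian on $\mathcal N$ has eigenvalues in $[1/(4\kappa),6\kappa]$ with respect to this inner product. If the current iterate $X^{(j)}$ lies in $\mathcal N$, we integrate the Hessian along the segment to the minimizer $X'$ and use (A.7). This gives

$$\|X^{(j+1)}-X'\|_P\le\Big(1-\frac1{24\kappa^2}\Big)\|X^{(j)}-X'\|_P+\frac C\kappa\,\eta_{\ell+1}\sqrt{\Gamma\mu_t}.$$

Starting from (A.3), we obtain

$$\|X^{(j)}-X'\|_P\le\Big(\tfrac15R\exp\big(-\tfrac{j}{24\kappa^2}\big)+C\kappa\sqrt\Gamma\,\eta_{\ell+1}\Big)\sqrt{\mu_t}\le\tfrac14R\sqrt{\mu_t}.$$

By (A.2), each new iterate lies in $\mathcal N$ again. Induction on $j$ therefore justifies this estimate and all $J+1$ evaluations. By (A.5), the children take at most $Cb\kappa J$ steps in total.

**The final state.** The choice of $J$ gives

$$\|X^{(J)}-X'\|_P\le\zeta\sqrt{\mu_t},\qquad\zeta=C\kappa\sqrt\Gamma\,\eta_{\ell+1}.$$

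Apply parts 1 and 2 of Proposition 2.3 on the segment from $X^{(J)}$ to $X'$, which lies in $\mathcal N$. The gradients $g_t$ at its ends differ by at most $C\kappa\zeta\sqrt{\mu_t}$ in the dual norm. The stiffness matrices differ by a factor of at most $\exp(C\kappa^2\zeta)$.

The matrices $P$, $M^*$ and $M_t(X',\mu')$ are comparable up to absolute constants, as are $\mu_t$ and $\mu_t'$. Adding the errors (A.6), we obtain all three estimates in (3.1) at $(Y',\mu')$, with $C\kappa^3\sqrt\Gamma\,\eta_{\ell+1}$ in place of $\eta_\ell$. This number is at most $\eta_\ell$ if $C_4$ is large enough. The last evaluation took place at $X^{(J)}$, so the children are settled as required. Thus $t$ is settled at $(Y',\mu')$. ∎
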